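\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fb}{\bar F}
\newcommand{\tz}{\underline{\theta}}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\begin{document}
\title{Beyond Memoryless Service: Age-Optimal Sampling and Preemption under Decreasing Hazard Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns continuous-time sampling and preemption of status updates, where the cost is the average Age of Information (AoI) plus positive penalties for both actions. Li, \.Ince, and Uysal reduced this problem to two integral average-cost optimality equations. Their results presuppose a solution and identify the optimal preemptive policy only for exponential service. We prove that, for every atomless service-time distribution and with no moment condition, the equations have a unique normalized solution that is bounded below and grows at most linearly, and that its minimizers form an optimal policy. We then determine the structure of this policy for every continuous nonincreasing hazard rate. Sampling follows a single AoI threshold. Above it, the preemption threshold is a nonincreasing $1$-Lipschitz function of the AoI $y$ at the start of service. The same holds for log-normal service when the preemption penalty $\kappa_p$ exceeds an explicit bound. For Pareto (Lomax) service with scale $s$, the preemption threshold is asymptotic to $\sqrt{2s\kappa_p/y}$ as $y\to\infty$, whatever the tail index. Some restrictions are necessary: monotonicity fails for log-normal service with small $\kappa_p$, and we give a bimodal example in which every sampling threshold is strictly suboptimal.
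\end{abstract}

\section{Introduction}
\subsection{Motivation}
The Age of Information (AoI) is the time since the newest delivered update was generated \cite{survey}. When updates cannot be interrupted, the optimal sampler is simple: after a delivery, it waits until the AoI reaches a threshold \cite{sun}. Under heavy-tailed delays, however, one slow update can block the channel for a long time, and it pays to replace that update with a fresh one.

Li, \.Ince, and Uysal \cite{li} formulated the joint choice of sampling and preemption times as an impulse control problem and derived its average-cost optimality equations (ACOEs). For exponential service they proved that two constant thresholds are optimal. Their proof uses memorylessness, so it does not reach the heavy-tailed distributions for which preemption matters most.

Without memorylessness, even threshold sampling is in doubt. Waiting longer changes the preemption rule that is best afterwards, and the new rule may deliver so much faster that the next delivery comes \emph{earlier} on average. The idle-phase objective can then have several local minima. We show that threshold sampling can indeed fail, and that a decreasing hazard rate prevents this.

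\subsection{Related Works}
The closest results are \cite[Thms.~1 and~2]{li}, which assume a density and $\E[Y^2]<\infty$ for the service time $Y$, and their extension in \cite{li2}. The latter allows $\E[Y]<\infty$, nonlinear age costs, and Poisson arrivals. Its optimality theorem \cite[Thm.~2]{li2} is conditional: it assumes, among other things, that the ACOEs have a solution, that the infima are attained, and that the induced policy is admissible. Its structure theorem \cite[Thm.~3]{li2} is again for exponential service, and AoI-dependent preemption boundaries for other distributions are observed numerically.

Arafa, Yates, and Poor \cite{arafa} proved that threshold waiting is optimal once the preemption cutoff is restricted to be constant. Champati \emph{et al.} \cite{champati} studied peak AoI, for which a fixed cutoff is optimal, and allowed an infinite mean. In slotted time without penalties, Banerjee and Ulukus \cite{banerjee} proved that the discounted value function is concave in the AoI, and that always preempting is optimal when the hazard is largest in the first slot. Threshold preemption under random arrivals is analyzed in \cite{liyana,akar}.

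We also borrow from other fields. The constant $\ell$ in \eqref{eq:ell} is the optimal expected running time under restarts of Luby, Sinclair, and Zuckerman \cite{luby}; see \cite{moorsel} for restarts in continuous time. Fixed-point proofs of existence for undiscounted Markov renewal programs appear in \cite{federgruen}. The plan of Lemma~\ref{lem:along}, in which one increase between successive intervals would force all later intervals to increase, follows the work of Barlow, Hunter, and Proschan on inspection schedules \cite{barlow}.

\subsection{Contributions and Novelties of This Work}
We work in the model of \cite{li}, with generate-at-will sampling, linear age cost, and positive penalties. The nonlinear costs and random arrivals of \cite{li2} are not treated.
\begin{itemize}
\item \textbf{Unconditional ACOEs.} For every atomless service-time distribution, including those with infinite mean, we prove existence and uniqueness of a regular solution, attainment of the infima, and admissibility and optimality of the induced policy (Theorem~\ref{thm:acoe}).
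\item \textbf{Policy structure beyond exponential service.} For every continuous nonincreasing hazard rate, threshold sampling is optimal, and the preemption threshold is nonincreasing over the AoI values at which service can start (Theorem~\ref{thm:main}). The theorem also covers log-normal service above an explicit bound on $\kappa_p$, and it applies to all four instances simulated in \cite{li}. Under a nondegeneracy condition on the hazard rate, it gives the exact rate at which the threshold approaches its limit.
\item \textbf{Limits of the structure.} Among continuous nonincreasing hazard rates, only the constant one yields a constant preemption threshold for every $\kappa_p$ (Corollary~\ref{cor:exp}). Monotonicity fails for log-normal service with small $\kappa_p$ (Corollary~\ref{cor:logn}), and threshold sampling fails in a bimodal example (Theorem~\ref{thm:counter}).
\end{itemize}

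\section{System Model and Problem Formulation}
A source sends updates over a channel that holds one update at a time. The service requirements of successive attempts are i.i.d.\ copies of $Y\in(0,\infty)$, with CDF $F$ and tail $\Fb=1-F$. Throughout, $F$ is continuous. No moment of $Y$ is assumed finite.

\subsection{Restart Time and Hazard Rate}
If service is restarted whenever it has lasted $\theta$, where $F(\theta)>0$, the mean time to delivery is $r(\theta)$, where
\begin{equation}\label{eq:ell}
A(\theta)\triangleq\int_0^\theta\Fb(t)\,dt,\qquad r(\theta)\triangleq\frac{A(\theta)}{F(\theta)},\qquad \ell\triangleq\inf_{\theta:\,F(\theta)>0}r(\theta).
\end{equation}
When $F$ has a density $f$, its hazard rate is $\lambda=f/\Fb$. Where $\lambda>0$, we write
\begin{equation}
\mu(\theta)\triangleq1/\lambda(\theta),\qquad \Gamma(\theta)\triangleq\mu(\theta)F(\theta)-A(\theta).
\end{equation}

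\subsection{Impulse Control Formulation}
The system starts idle with AoI $\Delta_0\ge0$. Between the following jumps, the AoI $\Delta(t)$ grows at unit rate, as does the service age $b(t)$ while the channel is busy.
\begin{itemize}
\item \textbf{Sampling:} At cost $\kappa_s>0$, an idle channel starts serving a fresh update.
\item \textbf{Preemption:} At cost $\kappa_p>0$, a busy channel drops its update and starts serving a fresh one. The service age returns to $0$ and the AoI does not change.
\item \textbf{Completion:} The AoI drops to the service age and the channel becomes idle. A completion is processed before an impulse at the same instant.
\end{itemize}

\subsection{Problem Formulation}
A policy is \emph{admissible} if its impulse times are stopping times of the observed history, increase strictly, and a.s.\ do not accumulate. Independent randomization is allowed. Let $\Pi$ be the set of these policies, and let $Z(t)$ be $\int_0^t\Delta(x)\,dx$ plus the penalties paid during $[0,t]$.
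\begin{problem}[Joint Sampling and Preemption \cite{li}]\label{prob}
Minimize $\rho^\pi\triangleq\limsup_{t\to\infty}\E^\pi[Z(t)]/t$ over $\pi\in\Pi$.
\end{problem}

\section{Average Cost Optimality Equations}
\subsection{Existence, Uniqueness, and Optimality}
Let $h(\Delta)$ be the relative value of an idle channel at AoI $\Delta$, and let $v(y)$ be that of an attempt starting at AoI $y$. With $G(x)\triangleq(x-\rho)^2/2$, the ACOEs of \cite[Thm.~1]{li} read
\begin{align}
h(\Delta)&=\inf_{z\ge\Delta}\{\kappa_s+v(z)+G(z)-G(\Delta)\},&&\Delta\ge0,\label{eq:idle}\\
v(y)&=\inf_{\theta\in[0,\infty]}Q(y,\theta),&&y\ge0,\label{eq:busy}
\end{align}
where
\begin{equation}\label{eq:Q}
Q(y,\theta)\triangleq\int_0^\theta(y+t-\rho)\Fb(t)\,dt+\int_0^\theta h\,dF+\Fb(\theta)\big(\kappa_p+v(y+\theta)\big).
\end{equation}
The choice $\theta=\infty$ means no preemption. In that case the last term is omitted, and $Q$ may equal $+\infty$. We call a function \emph{regular} if it is Borel, bounded below, and of at most linear growth. A solution $(\rho,h,v)$ is regular if $h$ and $v$ are. Adding the same constant to $h$ and $v$ preserves the equations, so we always normalize $h(0)=0$.

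\begin{theorem}[Solvability of the ACOEs]\label{thm:acoe}
Let $F$ be continuous and $\kappa_s,\kappa_p>0$.\\
(i). Equations \eqref{eq:idle}--\eqref{eq:busy} have exactly one normalized regular solution $(\rho,h,v)$. For every $\Delta_0$, the optimal cost of Problem~\ref{prob} is $\rho$.\\
(ii). Both infima are attained, and Borel selections $z^\star(\Delta)$ and $\theta^\star(y)$ of minimizers exist. For any such selections, the following policy is admissible and optimal: on becoming idle at AoI $\Delta$, sample at AoI $z^\star(\Delta)$; preempt an attempt begun at AoI $y$ when its service age reaches $\theta^\star(y)$.\\
(iii). The functions $h$ and $v$ are continuous, concave, and strictly increasing. Moreover, $h(\Delta)\le2\rho\Delta$, $\ell\le2\rho$, and the right derivative of $v$ decreases to $\ell$ as $y\to\infty$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:acoe}.\end{proof}

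\begin{remark}
The algorithm in \cite{li} extrapolates $v$ with slope about $\E[Y]$, which comes from an upper bound. The exact limiting slope is $\ell$. For the Lomax distribution simulated there, $\ell=1/2.1$ and $\E[Y]=1/1.1$.
\end{remark}

\subsection{Threshold Sampling and Monotone Preemption}
\begin{assumption}\label{ass}
The tail $\Fb$ is positive, $F$ has a continuous density on $(0,\infty)$, and one of the following holds.\\
(A). The hazard rate is nonincreasing on $(0,\infty)$. In this case put $\tz=0$.\\
(B). The function $r$ attains its infimum at some $\tz\in(0,\infty)$, the hazard rate is nonincreasing on $[\tz,\infty)$, and
\begin{equation}\label{eq:cond}
\kappa_p\ge\tz\,(\tz+5\rho).
\end{equation}
\end{assumption}
Case (A) allows all positive penalties. It includes Lomax and hyperexponential distributions, and Weibull and gamma distributions with shape at most $1$. Condition \eqref{eq:cond} can be checked with any upper bound on $\rho$, such as \eqref{eq:rhobound} below. Define
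\begin{equation}\label{eq:k0}
\kappa_0\triangleq\int_0^{\tz}\big(A(t)-\ell F(t)\big)\,dt+\int_0^{\tz}\big(h(\tz)-h(t)\big)\,dF(t),
\end{equation}
so that $\kappa_0=0$ in case (A).

\begin{theorem}[Structure of the Optimal Policy]\label{thm:main}
Under Assumption~\ref{ass}, there is $\zeta\ge0$ with the following properties.\\
(i). For every $\Delta\ge0$, the unique minimizer in \eqref{eq:idle} is $z^\star(\Delta)=\max\{\Delta,\zeta\}$. The function $v$ is continuously differentiable on $[\zeta,\infty)$, and $\zeta=\max\{0,\rho-v'(\zeta)\}$.\\
(ii). For every $y\ge\zeta$, the minimizer $\theta^\star(y)$ in \eqref{eq:busy} is unique and finite, and
\begin{equation}\label{eq:mono}
0\le\theta^\star(y)-\theta^\star(y')<y'-y,\qquad \zeta\le y<y'.
\end{equation}
(iii). If, in addition, $\lambda$ is not constant on any interval $(\tz,\tz+\varepsilon)$, then $\theta^\star$ is strictly decreasing on $[\zeta,\infty)$, and
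\begin{equation}\label{eq:asym}
\lim_{y\to\infty}\theta^\star(y)=\tz,\qquad \lim_{y\to\infty}y\,\Gamma(\theta^\star(y))=\kappa_p-\kappa_0>0.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{remark}
By (i), every attempt starts at some $y\ge\zeta$, so (ii) describes all preemptions that occur. By \eqref{eq:mono}, the relation $\beta(y+\theta^\star(y))=\theta^\star(y)$ defines a continuous nonincreasing function $\beta$, which we extend to the left as a constant. The optimal policy preempts as soon as $b(t)\ge\beta(\Delta(t))$.
\end{remark}

\section{Case Study}
\subsection{Exponential Service Times: A Converse}
The constant preemption threshold of \cite[Thm.~2]{li} characterizes the exponential distribution within case (A).
\begin{corollary}\label{cor:exp}
Let Assumption~\ref{ass}(A) hold and fix $\kappa_s$. Then $\theta^\star$ is constant on $[\zeta,\infty)$ for every $\kappa_p>0$ if and only if $Y$ is exponential.
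\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

\subsection{Pareto and Weibull Service Times}
\begin{corollary}\label{cor:pareto}
Let $s>0$. For each distribution below and all $\kappa_s,\kappa_p>0$, Theorem~\ref{thm:main}(i)--(iii) hold, and as $y\to\infty$,
\begin{align*}
\theta^\star(y)&\sim\sqrt{2s\kappa_p/y}&&\text{if }\Fb(t)=(1+t/s)^{-\alpha},\ \alpha>0,\\
\theta^\star(y)&\sim\frac{\gamma\kappa_p}{(1-\gamma)y}&&\text{if }\Fb(t)=e^{-(t/s)^\gamma},\ 0<\gamma<1.
\end{align*}
\end{corollary}
\begin{proof}
The functions $\mu(t)=(s+t)/\alpha$ and $\mu(t)=(s/\gamma)(t/s)^{1-\gamma}$ are strictly increasing. From $\Gamma(0+)=0$ and $\Gamma'=F\mu'$, we get $\Gamma(\theta)\sim\theta^2/(2s)$ and $\Gamma(\theta)\sim(1-\gamma)\theta/\gamma$, respectively, as $\theta\downarrow0$. Now apply \eqref{eq:asym}.
\end{proof}
In particular, the sufficient condition $\inf_y\theta^\star(y)>0$ for admissibility mentioned in \cite[Thm.~2]{li2} fails for these distributions. The policy is nevertheless admissible by Theorem~\ref{thm:acoe}.

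\subsection{Log-Normal Service Times}
\begin{corollary}\label{cor:logn}
Let $\ln Y\sim\mathcal N(\mu_L,\sigma_L^2)$. Then $r$ has a unique minimizer $\tz\in(0,\infty)$, and the following hold.\\
(i). Theorem~\ref{thm:main}(i)--(iii) hold under \eqref{eq:cond}. For fixed $\kappa_s$, this covers all sufficiently large $\kappa_p$. It also covers the instances of \cite{li}, in which $\kappa_s=\kappa_p=1$ and $(\mu_L,\sigma_L^2)$ is $(-1.31,4)$ or $(-2.31,6)$.\\
(ii). If $\kappa_p$ is smaller than the positive number $\int_0^{\tz}(A-\ell F)\,dt$, then no selection of minimizers in \eqref{eq:busy} is nonincreasing on a half-line.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

\subsection{Bimodal Service Times: Failure of Threshold Sampling}
Let $\Pi_z\subset\Pi$ consist of the policies that, on becoming idle at AoI $\Delta$, sample at AoI $\max\{\Delta,z\}$. Their preemption rule is unrestricted.
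\begin{theorem}\label{thm:counter}
Let $Y$ be uniform on $[0,\varepsilon]\cup[16,16+\varepsilon]$, and let $\kappa_s=70$ and $\kappa_p=134$. For all sufficiently small $\varepsilon>0$,
\[
\inf_{z\ge0}\ \inf_{\pi\in\Pi_z}\rho^\pi>\rho .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:counter}.\end{proof}
This distribution is bounded and has a density. Thus threshold sampling, which is optimal without preemption \cite{sun} and under a constant cutoff \cite{arafa}, need not be optimal under the assumptions of \cite{li}.

\appendices
\section{Proof of Theorem~\ref{thm:acoe}}\label{app:acoe}
\subsection{Useful Lemmas}
A \emph{schedule} $\sigma=(\theta_1,\theta_2,\dots)\in[0,\infty]^{\mathbb N}$ lists the preemption thresholds used until the next delivery. Let $N$ be the number of preemptions, $D$ the service time of the delivered update, and $T$ the time to delivery. With $t_n=\sum_{k\le n}\theta_k$, we have $T=t_N+D$; we set $T=\infty$ if $N=\infty$. Put $q_n=\Pr\{N\ge n\}=\prod_{k\le n}\Fb(\theta_k)$.

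A schedule is \emph{proper} if $\E N<\infty$ and $\E T^2<\infty$. For example, fix a finite $a$ with $F(a)>0$. Then $\sigma^a=(a,a,\dots)$ is proper and has $D\le a$. Every proper schedule has $\sum_kq_{k-1}F(\theta_k)=1$, and therefore
\begin{equation}\label{eq:sched}
\E T=\sum_{k\ge1}q_{k-1}A(\theta_k)\ge\ell,\qquad
\Pr\{D\le t\}=\sum_{k\ge1}q_{k-1}F(\theta_k\wedge t)\ge F(t).
\end{equation}
Its relative cost
\[
V_\sigma(y)\triangleq\E\big[G(y+T)-G(y)+\kappa_pN+h(D)\big]
\]
is affine in $y$, with slope $\E T>0$.

\begin{lemma}[Busy phase]\label{lem:busy}
Fix $\rho\in\mathbb R$ and a regular $h$. The only regular solution of \eqref{eq:busy} is $v=\inf_\sigma V_\sigma$, where $\sigma$ ranges over proper schedules. It is continuous, concave, and strictly increasing. The infimum in \eqref{eq:busy} is attained, never at $\theta=0$, and the smallest minimizer is Borel in $y$. Successive minimizers starting from $y$ form a proper schedule with $V_\sigma(y)=v(y)$.
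\end{lemma}
\begin{proof}
Let $\bar v=\inf_\sigma V_\sigma$. Then $\inf h-\rho^2/2\le\bar v\le V_{\sigma^a}$. As a finite infimum of increasing affine functions, $\bar v$ is concave, nondecreasing, and continuous on $[0,\infty)$. Conditioning on the first attempt shows that it solves \eqref{eq:busy}.

Let $v$ be any regular solution. Iterating \eqref{eq:busy} along a schedule gives
\begin{equation}\label{eq:iter}
v(y)\le\E\big[G(y+T\wedge t_n)-G(y)+\kappa_p(N\wedge n)+h(D)\one_{\{N<n\}}+v(y+t_n)\one_{\{N\ge n\}}\big].
\end{equation}
If $\sigma$ is proper, the right side tends to $V_\sigma(y)$ by dominated convergence, because $D\le T$, and $t_n\le T$ on $\{N\ge n\}$. Hence $v\le\bar v$. Conversely, choose each $\theta_k$ to be $\varepsilon2^{-k}$-optimal at $y+t_{k-1}$. The right side of \eqref{eq:iter} is then at most $v(y)+\varepsilon$. Since $h$ and $v$ are bounded below and $\kappa_p>0$, Fatou's lemma shows that this schedule is proper. Thus $V_\sigma(y)\le v(y)+\varepsilon$, and $v=\bar v$.

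The map $Q:[0,\infty)\times[0,\infty]\to(-\infty,\infty]$ is continuous. At $\theta=\infty$, this follows from $\theta\Fb(\theta)\to0$ if $\E Y^2<\infty$, and from divergence of the first integral in \eqref{eq:Q} otherwise. So minimizers exist and have a closed graph, and the smallest one is lower semicontinuous. Also, $Q(y,0)=\kappa_p+v(y)>v(y)$. The preceding paragraph with $\varepsilon=0$ proves the last claim. Since $\inf_\sigma V_\sigma(y)$ is attained at a positive slope for every $y$, the function $v$ is strictly increasing.
\end{proof}

A \emph{cycle action} $u=(w,\sigma)$ consists of a finite wait $w\ge0$ and a proper schedule. Put $L=w+T$ and
\[
C_u(h)\triangleq\kappa_s+\tfrac12\E L^2+\kappa_p\E N+\E h(D).
\]
By Lemma~\ref{lem:busy}, regular solutions of the ACOEs correspond exactly to regular solutions $(\rho,h)$ of
\begin{equation}\label{eq:cycle}
h(\Delta)=\inf_u\{(\Delta-\rho)\E L+C_u(h)\}.
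\end{equation}

\begin{lemma}[A priori bounds]\label{lem:bounds}
For any normalized regular solution, the infima in \eqref{eq:idle} and \eqref{eq:cycle} are attained, and the smallest minimizer in \eqref{eq:idle} is Borel. The function $h$ is continuous, concave, and strictly increasing, with $h(\Delta)\le2\rho\Delta$. Every minimizing action at $\Delta$ satisfies $\ell\le\E L\le2\rho$ and $C_u(h)\le2\rho\Delta+2\rho^2$. Every action $(w,\sigma^a)$ satisfies
\begin{equation}\label{eq:rhobound}
\rho\,(\E L-2a)\le\kappa_s+\kappa_p\E N+\tfrac12\E L^2 .
\end{equation}
\end{lemma}
\begin{proof}
The function $v+G$ is continuous and tends to infinity. Hence \eqref{eq:idle} has a smallest minimizer, which is nondecreasing in $\Delta$. By Lemma~\ref{lem:busy}, the infimum in \eqref{eq:cycle} is also attained. So $h$ is a minimum of affine functions with positive slopes, which gives its stated shape and $h\ge0$.

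A minimizer at $\Delta=0$ has $\kappa_s+(\E L)^2/2\le\rho\E L$. Thus $\rho>0$ and $\E L\le2\rho$, and using this action at $\Delta$ gives $h(\Delta)\le2\rho\Delta$. A minimizer at $\Delta>0$ has $0=h(0)\le h(\Delta)-\Delta\E L$, so again $\E L\le2\rho$. The bound on $C_u(h)$ now follows from \eqref{eq:cycle}, and $\E L\ge\ell$ follows from \eqref{eq:sched}. Finally, \eqref{eq:rhobound} follows from \eqref{eq:cycle} at $\Delta=0$ and $h(D)\le2\rho a$.
\end{proof}

\begin{lemma}[Verification]\label{lem:verify}
For any normalized regular solution, $\rho^\pi\ge\rho$ for all $\pi\in\Pi$. Any Borel selections of minimizers define an admissible policy with cost $\rho$.
\end{lemma}
\begin{proof}
Let $R_n$ be the $n$th delivery time, with $R_0=0$. Let $\Delta_n$ be the AoI at $R_n$, and let $K_n$ be the cost of the first $n$ cycles. Within a cycle, the controller learns only that no delivery has occurred yet. Given the history at $R_n$ and the randomization, the policy therefore follows a deterministic wait and schedule, as in \cite[Lemmas~2 and~3]{li}.

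Fix $t$ and let $\nu=\min\{n:R_n>t\}$. If the cycles begun by time $t$ use cycle actions and the terms below are integrable, summing \eqref{eq:cycle} over these cycles gives
\begin{equation}\label{eq:mart}
\E\big[K_{n\wedge\nu}-\rho R_{n\wedge\nu}+h(\Delta_{n\wedge\nu})\big]\ge h(\Delta_0),
\end{equation}
with equality for minimizing actions.

\emph{Lower bound.} Let $\rho^\pi<\infty$. Follow $\pi$ on $[0,t]$, then immediately sample or preempt, whichever is available, and use $\sigma^a$ until the next delivery. For this modified policy, $\nu<\infty$ a.s.\ and $\E R_\nu<\infty$. Moreover,
\[
\E K_\nu\le\E^\pi Z(t)+c\,(1+\E^\pi\Delta(t))<\infty,
\]
with $c$ independent of $t$. In particular, its schedules are a.s.\ proper. We have $\Delta_n\le\Delta_0+t$ for $n<\nu$, and $\Delta_\nu\le a$. Letting $n\to\infty$ in \eqref{eq:mart} yields
\[
\E^\pi Z(t)+c\,(1+\E^\pi\Delta(t))+h(a)\ge\rho t .
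\]
Since $\int_0^t\E^\pi\Delta(x)\,dx=O(t)$, the quantity $\E^\pi\Delta(t)$ is bounded along some sequence of times tending to infinity. Hence $\rho^\pi\ge\rho$.

\emph{Upper bound.} Now use minimizing selections. Cycles begun by time $t$ start at AoI at most $\Delta_0+t$, so Lemma~\ref{lem:bounds} gives integrability, and \eqref{eq:mart} is an equality. A cycle of length $L$ costs at least $L^2/2$, so $R_{n\wedge\nu}\le t+\sqrt{2K_{n\wedge\nu}}$. Therefore $x=\E K_{n\wedge\nu}<\infty$ satisfies
\[
x\le h(\Delta_0)+\rho t+\rho\sqrt{2x}.
\]
It follows that $x\le\rho t+O(1+\sqrt t)$, uniformly in $n$. Since $K_n\ge n\kappa_s$, we get $\nu<\infty$ a.s., and $\E Z(t)\le\E K_\nu\le\rho t+O(1+\sqrt t)$. Both penalties are positive, so impulses do not accumulate. Their times increase strictly because $Y>0$ and $\theta^\star>0$.
\end{proof}

\subsection{Formal Proof}
\noindent\emph{Step 1: existence.}
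Let $\mathcal H_M$ be the set of nondecreasing $M$-Lipschitz functions on $[0,\infty)$ that vanish at $0$. It is convex. By the Arzel\`a--Ascoli theorem, it is compact in the norm $\|h\|=\sup_x|h(x)|/(1+x^2)$. For $h\in\mathcal H_M$, define
\[
\rho(h)=\inf_u\frac{C_u(h)}{\E L},\qquad(\mathcal Th)(\Delta)=\inf_u\{(\Delta-\rho(h))\E L+C_u(h)\}.
\]
The action $(\sqrt M,\sigma^a)$ shows that $\rho(h)=O(\sqrt M)$ as $M\to\infty$, uniformly on $\mathcal H_M$. Fix $M$ so large that $2\rho(h)\le M$ on $\mathcal H_M$.

The function $\mathcal Th$ is nonnegative, nondecreasing, and concave. Since $C_u(h)\ge(\E L)^2/2$, a minimizing sequence for $\rho(h)$ has $\limsup\E L\le2\rho(h)$, and hence $C_u(h)-\rho(h)\E L\to0$. Thus $(\mathcal Th)(\Delta)\le M\Delta$, and so $\mathcal Th\in\mathcal H_M$.

For $h,\tilde h\in\mathcal H_M$, the bound $D\le L$ gives
\[
|C_u(h)-C_u(\tilde h)|\le\|h-\tilde h\|(1+\E L^2)\le(2+1/\kappa_s)\,\|h-\tilde h\|\,C_u(h).
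\]
Hence $\rho(\cdot)$ is continuous. In $(\mathcal Th)(\Delta)$, only actions with objective at most $M\Delta+1$ matter. These satisfy $\E L^2\le2M\Delta+2+M\E L$, which bounds $\E L^2$ in terms of $M$ and $\Delta$ alone. Thus $(\mathcal Th)(\Delta)$ is continuous in $h$ for each $\Delta$. On the compact set $\mathcal H_M$, pointwise convergence implies norm convergence, so $\mathcal T$ is continuous.

By Schauder's theorem, a continuous self-map of a nonempty compact convex subset of a normed space has a fixed point. A fixed point $h$ of $\mathcal T$ solves \eqref{eq:cycle} with $\rho=\rho(h)$.

\smallskip\noindent\emph{Step 2: uniqueness.}
By Lemma~\ref{lem:verify}, all regular solutions have the same $\rho$. Let $h$ and $\tilde h$ belong to two normalized regular solutions, and put $d=h-\tilde h$. An action that minimizes \eqref{eq:cycle} for $\tilde h$ at $\Delta$ gives
\[
d(\Delta)\le\E\,d(D)\le2\rho\,\E L\le4\rho^2 .
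\]
So $\bar d=\sup d$ is finite. Let $x_0=\inf\{t:F(t)>0\}$. For $t>x_0$, the first inequality above and \eqref{eq:sched} imply
\[
\bar d\le F(t)\max_{[x_0,t]}d+\Fb(t)\,\bar d .
\]
Hence $\bar d\le\max_{[x_0,t]}d$, and letting $t\downarrow x_0$ gives $\sup d=d(x_0)$. By symmetry, $\inf d=d(x_0)$. Thus $d\equiv d(0)=0$, and Lemma~\ref{lem:busy} determines $v$.

\smallskip\noindent\emph{Step 3: the limiting slope.}
Every $V_\sigma$ has slope at least $\ell$, so $v(y)-\ell y$ is nondecreasing. For every finite $\theta$ with $F(\theta)>0$, the concave function $v$ lies below $V_{\sigma^\theta}$, whose slope is $r(\theta)$. Its right derivative therefore decreases to $\ell$. The remaining claims are in Lemmas~\ref{lem:busy}--\ref{lem:verify}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Useful Lemmas}
Let $\Theta=[\tz,\infty)\setminus\{0\}$. On $\Theta$ the hazard rate is positive, since otherwise it would vanish on a half-line and $\Fb$ would not tend to $0$. Thus $F>0$ on $\Theta$, and $\mu$ is continuous and nondecreasing there. From $\mu f=\Fb$ we get $d\Gamma=F\,d\mu$ and $r'=f\Gamma/F^2$.

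In case (A), the identity $A(\theta)=\int_0^\theta\mu\,dF$ gives $\Gamma(0+)=0$ and $r(0+)=\mu(0+)$. In case (B), $r'(\tz)=0$ gives $\Gamma(\tz)=0$. In both cases, therefore,
\begin{equation}\label{eq:facts}
\Gamma(\theta)=\int_{\tz}^\theta F\,d\mu\ge0,\qquad r\text{ is nondecreasing and }r\le\mu\text{ on }\Theta,\qquad\mu(\tz+)=\ell .
\end{equation}

\begin{lemma}[Range of the minimizers]\label{lem:range}
For every $y\ge0$, all minimizers of $Q(y,\cdot)$ lie in $\Theta$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:busy} excludes $\theta=0$. For $\theta\ge\rho$ we have $h(\theta)=\kappa_s+v(\theta)$, because $v+G$ increases on $[\rho,\infty)$. Concavity gives $v(y+\theta)-v(\theta)\le v(y)-v(0)$. The function $Q(y,\cdot)$ is locally absolutely continuous, and for a.e.\ $\theta\ge\rho$,
\[
\partial_\theta Q(y,\theta)\ge\Fb(\theta)\big[\theta-\rho-\lambda(\theta)\big(\kappa_p+v(y)-v(0)\big)\big].
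\]
This is positive for large $\theta$. Since $Q(y,\cdot)$ is continuous at $\infty$, the value $\theta=\infty$ is excluded too.

In case (B), suppose that $\theta<\tz$ is a minimizer. Put
\[
W(x)=\int_0^xt\Fb(t)\,dt+\int_0^xh\,dF+\ell x\Fb(x)\ge0 .
\]
Write $F,A,W$ for the values at $\theta$, and $F_0,A_0,W_0$ for those at $\tz$. The bound $v(y+\theta)\ge v(y)+\ell\theta$ gives the first inequality below. The bound $v\le V_{\sigma^{\tz}}$, whose right side has slope $\ell$, gives the second:
\begin{align*}
Fv(y)&\ge(y-\rho)A+W+\kappa_p(1-F),\\
F_0v(y)&\le(y-\rho)A_0+W_0+\kappa_p(1-F_0).
\end{align*}
Let $\delta=F_0-F$. Eliminating $v(y)$ and using $W\ge0$ yields
\begin{equation}\label{eq:elim}
\kappa_p\delta\le(\rho-y)(F_0A-FA_0)+F(W_0-W).
\end{equation}
Since $A\ge\ell F$ and $A_0=\ell F_0\le\tz$, we have
\[
0\le F_0A-FA_0\le\tz\delta,\qquad0<(\tz-\theta)\Fb(\tz)\le A_0-A\le\ell\delta .
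\]
Together with $h(\tz)\le2\rho\tz$, the second chain gives $W_0-W\le(\ell\tz+2\rho\tz+\ell^2)\delta$. Now use $\ell F\le\tz$, $F<1$, and $\ell\le2\rho$ to obtain $F(W_0-W)<(\tz^2+4\rho\tz)\delta$. Then \eqref{eq:elim} gives $\kappa_p<\tz(\tz+5\rho)$, contrary to \eqref{eq:cond}.
\end{proof}

A \emph{run} from $y_0\ge0$ is a sequence with $\theta_k\in\arg\min Q(y_{k-1},\cdot)$ and $y_k=y_{k-1}+\theta_k$ for $k\ge1$. Each tail of a run is a run. For $k\ge0$, let $m_k>0$ be the mean delivery time of the schedule $(\theta_{k+1},\theta_{k+2},\dots)$. By Lemma~\ref{lem:busy},
\begin{equation}\label{eq:super}
v(x)\le v(y_k)+m_k(x-y_k)\quad(x\ge0),\qquad m_k=A(\theta_{k+1})+\Fb(\theta_{k+1})m_{k+1}.
\end{equation}
Thus $m_k$ is a supergradient of $v$ at $y_k$, and so $m_{k+1}\le m_k$. By \eqref{eq:sched}, $m_k$ is a weighted average of the numbers $r(\theta_j)$ with $j>k$. Define
\begin{equation}
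p_k\triangleq y_k+m_k-\rho,\qquad\chi_k(b)\triangleq p_k\mu(b)+h(b)-\kappa_p-v(y_k),\quad b\in\Theta .
\end{equation}
Here $p_k$ is the expected AoI just before the next delivery, minus $\rho$. We call a run \emph{active} if $p_0\ge0$. Finally, let $P(y,\theta)=\int_0^\theta(y+t-\rho)\,dF(t)$, and for $\theta\in\Theta$ let
\begin{equation}\label{eq:Psi}
\Psi(y,\theta)\triangleq\mu(\theta)P(y,\theta)-\int_0^\theta(y+t-\rho)\Fb(t)\,dt+\int_0^\theta\big(h(\theta)-h(t)\big)\,dF(t)-\kappa_p .
\end{equation}
This function does not involve $v$. Using $\mu f=\Fb$, we find
\begin{equation}\label{eq:dPsi}
\partial_y\Psi(y,\theta)=\Gamma(\theta),\qquad d_\theta\Psi(y,\theta)=P(y,\theta)\,d\mu(\theta)+F(\theta)\,dh(\theta),
\end{equation}
where the second identity is between Stieltjes measures.

\begin{lemma}[Identities along a run]\label{lem:ident}
Every run satisfies
\begin{equation}\label{eq:euler}
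\chi_k(\theta_k)=0,\qquad\chi_{k-1}(\theta_k)=\Psi(y_{k-1},\theta_k),\qquad k\ge1 .
\end{equation}
If the run is active, then all its tails are active, every $\chi_k$ is strictly increasing, and $P(y_0,t)\le p_0$ for $0\le t\le\theta_1$.
\end{lemma}
\begin{proof}
In $Q(y_{k-1},\cdot)$, replace $v$ by its affine majorant at $y_k$ from \eqref{eq:super}. The result is continuously differentiable on $(0,\infty)$ and is still minimized at $\theta_k$. Its derivative there is $f(\theta_k)\chi_k(\theta_k)$, which proves the first identity.

The recursion in \eqref{eq:super} is equivalent to
\begin{equation}\label{eq:prec}
p_{k-1}=P(y_{k-1},\theta_k)+\Fb(\theta_k)p_k .
\end{equation}
Substituting this and $v(y_{k-1})=Q(y_{k-1},\theta_k)$ into $\chi_{k-1}(\theta_k)$ gives $\Psi(y_{k-1},\theta_k)+\Fb(\theta_k)\chi_k(\theta_k)$. This proves the second identity.

Since $P(y_{k-1},\theta_k)\le F(\theta_k)(y_k-\rho)\le F(\theta_k)p_k$, equation \eqref{eq:prec} gives $p_{k-1}\le p_k$. In an active run, all $p_k$ are therefore nonnegative, and $\chi_k$ is strictly increasing because $h$ is. The integrand of $P(y_0,\cdot)$ changes sign at most once, from negative to positive. Hence $P(y_0,t)\le\max\{0,P(y_0,\theta_1)\}\le p_0$ on $[0,\theta_1]$, by \eqref{eq:prec}.
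\end{proof}

The next lemma is the main step. Primes on run quantities refer to a second run.

\begin{lemma}[Comparison of two runs]\label{lem:key}
Let two active runs satisfy $y_0<y_0'$ and $\theta_1'\le\theta_1$. Then $p_0<p_0'$, and $\chi_0(b)\le\chi_0'(b)$ for every $b\ge\theta_1'$. The last inequality is strict if $\Gamma(b)>0$.
\end{lemma}
\begin{proof}
By \eqref{eq:euler} and \eqref{eq:dPsi},
\begin{align*}
\chi_0'(\theta_1')&=\Psi(y_0,\theta_1)+(y_0'-y_0)\Gamma(\theta_1')-\int_{\theta_1'}^{\theta_1}\big(P(y_0,t)\,d\mu(t)+F(t)\,dh(t)\big),\\
\chi_0(\theta_1')&=\Psi(y_0,\theta_1)-\int_{\theta_1'}^{\theta_1}\big(p_0\,d\mu(t)+dh(t)\big).
\end{align*}
Subtracting, and using $P(y_0,t)\le p_0$ and $F\le1$, gives
\[
(p_0'-p_0)\mu(\theta_1')-\big(v(y_0')-v(y_0)\big)=\chi_0'(\theta_1')-\chi_0(\theta_1')\ge(y_0'-y_0)\Gamma(\theta_1')\ge0 .
\]
Since $v$ is strictly increasing, $p_0'>p_0$. For $b\ge\theta_1'$, it follows that
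\[
\chi_0'(b)-\chi_0(b)\ge(y_0'-y_0)\Gamma(\theta_1')+(p_0'-p_0)\big(\mu(b)-\mu(\theta_1')\big)\ge0 .
\]
If both summands vanish, then $\Gamma(b)=0$ by \eqref{eq:facts}.
\end{proof}

\begin{lemma}[Monotonicity along a run]\label{lem:along}
Every active run has $\theta_1\ge\theta_2\ge\cdots$, and $m_k\le\mu(\theta_k)$ for all $k\ge1$.
\end{lemma}
\begin{proof}
Let $k\ge1$. Since $\chi_{k+1}(\theta_{k+1})=0=\chi_k(\theta_k)$ and $\chi_k$ is strictly increasing,
\begin{equation}\label{eq:impl}
\chi_k(\theta_{k+1})\le\chi_{k+1}(\theta_{k+1})\quad\Longrightarrow\quad\theta_{k+1}\le\theta_k .
\end{equation}
If $\theta_{k+2}\le\theta_{k+1}$, then Lemma~\ref{lem:key}, applied to the tails from $y_k$ and $y_{k+1}$, gives the premise of \eqref{eq:impl}. Consequently, if $\theta_j<\theta_{j+1}$ for some $j$, then $\theta_k$ increases strictly for all $k\ge j$.

Suppose that this happens. Since $r$ is nondecreasing on $\Theta$, we have $m_{j+1}\ge r(\theta_{j+1})$. On the other hand,
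\[
m_{j+1}\le m_j=F(\theta_{j+1})\,r(\theta_{j+1})+\Fb(\theta_{j+1})\,m_{j+1}.
\]
Hence $m_j=m_{j+1}=r(\theta_{j+1})\le\mu(\theta_{j+1})$, and so $p_{j+1}-p_j=\theta_{j+1}$. By \eqref{eq:super},
\[
\chi_{j+1}(\theta_{j+1})-\chi_j(\theta_{j+1})\ge\theta_{j+1}\big(\mu(\theta_{j+1})-m_j\big)\ge0 .
\]
Now \eqref{eq:impl} gives $\theta_{j+1}\le\theta_j$, a contradiction. The thresholds are thus nonincreasing, and $m_k\le r(\theta_k)\le\mu(\theta_k)$ follows.
\end{proof}

\begin{lemma}[Monotonicity across runs]\label{lem:across}
If two active runs satisfy $y_0\le y_0'$, then $\theta_1'\le\theta_1$.
\end{lemma}
\begin{proof}
Suppose that $\theta_1<\theta_1'$. We claim that $\theta_k<\theta_k'$ and $y_k<y_k'$ for all $k\ge1$. This is clear for $k=1$. If it holds for $k$, then
\begin{equation}\label{eq:cross}
\chi_k'(\theta_k)<\chi_k'(\theta_k')=0=\chi_k(\theta_k).
\end{equation}
If we had $\theta_{k+1}'\le\theta_{k+1}$, Lemma~\ref{lem:key} would apply to the tails from $y_k$ and $y_k'$ with $b=\theta_k$, since $\theta_k\ge\theta_{k+1}$ by Lemma~\ref{lem:along}. That would contradict \eqref{eq:cross}. The claim follows by induction.

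For $k=1$, inequality \eqref{eq:cross}, together with \eqref{eq:super} and Lemma~\ref{lem:along}, gives
\[
(p_1'-p_1)\mu(\theta_1)<v(y_1')-v(y_1)\le m_1(y_1'-y_1)\le\mu(\theta_1)(y_1'-y_1).
\]
Therefore $m_1'<m_1$.

However, the function $A(\theta)+\Fb(\theta)m_k$ has derivative $f(\theta)(\mu(\theta)-m_k)\ge0$ for $\theta\ge\theta_k$. By \eqref{eq:super} and the claim,
\[
m_{k-1}'-m_{k-1}\ge\Fb(\theta_k')\,(m_k'-m_k).
\]
Iterating, and using $m_n'-m_n\ge-m_1$, we obtain $m_1'-m_1\ge-m_1\prod_{k=2}^n\Fb(\theta_k')$. The product tends to $0$ because the primed schedule is proper. Thus $m_1'\ge m_1$, a contradiction.
\end{proof}

\subsection{Formal Proof}
By Lemma~\ref{lem:across}, applied to successive tails, at most one active run starts from each point. By Lemmas~\ref{lem:across} and~\ref{lem:key}, among active runs $\theta_1$ is nonincreasing in $y_0$, and $p_0$ is strictly increasing in $y_0$.

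\smallskip\noindent\emph{Step 1: threshold sampling.}
Let $\zeta$ minimize $\phi=v+G$ on $[0,\infty)$. By \eqref{eq:super}, every run satisfies
\[
\phi(x)\le\phi(y_0)+p_0(x-y_0)+\tfrac12(x-y_0)^2,\qquad x\ge0 .
\]
Hence every run from $\zeta$ is active, and every run from a local minimizer in $(0,\infty)$ has $p_0=0$.

Suppose that a run from some $y\ge\zeta$ has $p_0<0$. Then the minimum of $\phi$ on $[y,\infty)$ is attained at a point $x>y$. A run from $x$ has $p_0=0$ and is thus active. This contradicts the strict increase of $p_0$ from $\zeta$ to $x$. So every run from a point $y\ge\zeta$ is active, and hence unique. Write $m(y)$ and $p(y)$ for its $m_0$ and $p_0$.

The function $m(y)$ is nonincreasing and $y+m(y)$ is increasing, so $m$ is continuous. Since $m(y)$ is a supergradient of $v$, we get $v'=m$ and $\phi'=p$ on $[\zeta,\infty)$. As $p>0$ on $(\zeta,\infty)$, the function $\phi$ increases strictly there.

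If $\zeta>0$, then $p(\zeta)=0$, so no run from a point below $\zeta$ is active. Thus $\phi'<0$ a.e.\ on $(0,\zeta)$, and the absolutely continuous function $\phi$ decreases strictly on $[0,\zeta]$. If $\zeta=0$, then $p(0)\ge0$ gives $\rho-v'(0)\le0$. This proves (i).

\smallskip\noindent\emph{Step 2: monotone preemption.}
We have shown that $\theta^\star$ is unique, finite, and nonincreasing on $[\zeta,\infty)$. Take the runs from $y_0<y_0'$ in this interval, and suppose that $y_1'\le y_1$. Then $\theta_1'<\theta_1$ and $\theta_2\le\theta_2'\le\theta_1'$. Apply Lemma~\ref{lem:key} to the tails from $y_1'$ and $y_1$, or uniqueness if these points coincide. It gives
\[
\chi_1(\theta_1')\ge\chi_1'(\theta_1')=0=\chi_1(\theta_1),
\]
although $\chi_1$ is strictly increasing. Hence $y_1<y_1'$, which completes (ii).

If $\theta_1=\theta_1'=b$, then $\chi_1(b)=\chi_1'(b)=0$. The strict part of Lemma~\ref{lem:key}, applied to the tails from $y_1<y_1'$, therefore shows that
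\begin{equation}\label{eq:flat}
\theta^\star(y)=\theta^\star(y')=b\ \text{ for some }\zeta\le y<y'\quad\Longrightarrow\quad\Gamma(b)=0 .
\end{equation}

\smallskip\noindent\emph{Step 3: large AoI.}
For the run from $y=y_0\ge\zeta$, equation \eqref{eq:euler} gives
\[
\Psi(y,\theta_1)=\chi_0(\theta_1)-\chi_1(\theta_1)=v(y_1)-v(y_0)-(p_1-p_0)\mu(\theta_1).
\]
This is nonpositive by Lemma~\ref{lem:key}. Since $v(y_1)-v(y_0)\ge\ell\theta_1$ and $p_1-p_0\le\theta_1$, we obtain, for $\theta=\theta^\star(y)$,
\begin{equation}\label{eq:sandwich}
-\theta\big(\mu(\theta)-\ell\big)\le\Psi(y,\theta)=(y-\rho)\Gamma(\theta)+\Psi(\rho,\theta)\le0 .
\end{equation}
By \eqref{eq:dPsi}, $\Psi(\rho,\cdot)$ is continuous and nondecreasing on $\Theta$. Its limit at $\tz$ is $\kappa_0-\kappa_p$. This is immediate in case (A). In case (B) it follows from integration by parts, using $\mu(\tz)=\ell$ and $A(\tz)=\ell F(\tz)$. Also, $\kappa_0\le\tz^2/2+2\rho\tz<\kappa_p$.

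Under the hypothesis of (iii), $\Gamma$ is positive and nondecreasing on $(\tz,\infty)$. The upper bound in \eqref{eq:sandwich} gives $(y-\rho)\Gamma(\theta^\star(y))\le\kappa_p-\kappa_0$, so $\theta^\star(y)\to\tz$. The lower bound then tends to $0$ by \eqref{eq:facts}, and \eqref{eq:asym} follows. Because the second limit in \eqref{eq:asym} is positive, the nonincreasing function $\theta^\star$ stays above $\tz$. By \eqref{eq:flat}, it decreases strictly. \qed

\section{Proofs of Corollaries~\ref{cor:exp} and~\ref{cor:logn}}\label{app:cor}
For fixed $F$ and $\kappa_s$, taking $w=\sqrt{\kappa_p}$ in \eqref{eq:rhobound} gives
\begin{equation}\label{eq:sqrt}
\rho=O(\sqrt{\kappa_p})\qquad(\kappa_p\to\infty).
\end{equation}

\subsection{Proof of Corollary~\ref{cor:exp}}
If $\mu$ is constant on $(0,b]$, where $b=\theta^\star(y)$ and $y\ge\zeta$, then $\mu=\ell$ there. In that case \eqref{eq:sandwich} and \eqref{eq:Psi} give
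\begin{equation}\label{eq:exproot}
\kappa_p=\int_0^b\big(h(b)-h(t)\big)\,dF(t).
\end{equation}
The right side is strictly increasing in $b$. For exponential service, $b$ is therefore independent of $y$, in agreement with \cite[Thm.~2]{li}.

Conversely, suppose that $\theta^\star\equiv b$ on $[\zeta,\infty)$. By \eqref{eq:flat} and \eqref{eq:facts}, $\mu$ is constant on $(0,b]$. Then \eqref{eq:exproot} gives $\kappa_p\le2\rho b$. If this holds for every $\kappa_p$, then $b\to\infty$ by \eqref{eq:sqrt}, so $\mu$ is constant on $(0,\infty)$. \qed

\subsection{Proof of Corollary~\ref{cor:logn}}
The log-normal hazard rate increases strictly to a single maximum and then decreases strictly to $0$ \cite{sweet}. Let $\Phi$ and $\varphi$ be the standard normal CDF and density. At $t=e^{\mu_L+\sigma_Lx}$,
\begin{equation}\label{eq:lognG}
\Gamma(t)=\sigma_Lt\,\frac{\Phi(x)\Phi(-x)}{\varphi(x)}-A(t).
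\end{equation}
Thus $\Gamma(0+)=0$ and $\Gamma(\infty)=\infty$. Since $d\Gamma=F\,d\mu$, the function $\Gamma$ first decreases and then increases. It has one zero $\tz$ in $(0,\infty)$, which lies beyond the maximum of $\lambda$. By $r'=f\Gamma/F^2$, this zero is the unique minimizer of $r$.

(i). Assumption~\ref{ass}(B) now reduces to \eqref{eq:cond}, which holds for large $\kappa_p$ by \eqref{eq:sqrt}. In the two listed instances, $\sigma_L\ge2$. Since $\Phi(-1)\Phi(1)/\varphi(1)>0.55$ and $A(t)\le t$, the right side of \eqref{eq:lognG} is positive at $x=-1$. Hence $\tz<e^{\mu_L-\sigma_L}<0.04$.

To bound $\rho$, let $a=e^{\mu_L}<0.27$ be the median. Under $\sigma^a$, the variables $N$ and $D$ are independent, with $\E N=1$ and $\operatorname{Var}N=2$. So $\E T\le2a$ and $\operatorname{Var}T\le9a^2/4<0.17$. Choosing $w$ such that $\E L=2.5$ in \eqref{eq:rhobound} gives $1.96\rho\le5.21$, so $\rho<3$. Therefore $\tz(\tz+5\rho)<0.61<\kappa_p$.

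(ii). The finiteness part of Lemma~\ref{lem:range} does not use \eqref{eq:cond}. Neither does Lemma~\ref{lem:ident} for a run with thresholds in $\Theta$, nor the identity $\Psi(\rho,\tz)=\kappa_0-\kappa_p$.

A selection that is nonincreasing on a half-line produces a run with $y_0\ge\rho$ and $\theta_k\downarrow\theta_\infty$. Since $r(0+)=\infty$ and $m_k\le m_0$, we have $\theta_\infty>0$. Hence $y_k\to\infty$ and $m_k\to r(\theta_\infty)$. By Theorem~\ref{thm:acoe}(iii), $m_k\to\ell$, so $\theta_\infty=\tz$. The run is thus active, with all thresholds in $\Theta$. By \eqref{eq:dPsi} and \eqref{eq:euler},
\[
\kappa_0-\kappa_p=\Psi(\rho,\tz)\le\Psi(y_1,\theta_2)=\chi_1(\theta_2)\le\chi_1(\theta_1)=0 .
\]
By \eqref{eq:k0}, this contradicts the assumed bound on $\kappa_p$. \qed

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}
Call a delivery \emph{short} if $D\in[0,\varepsilon]$ and \emph{long} if $D\in[16,16+\varepsilon]$.

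\smallskip\noindent\emph{Step 1: a policy with two sampling targets.}
After a short delivery, sample at AoI $12$ and do not preempt. After a long delivery, sample at AoI $20$ and use $\sigma^\varepsilon$. The system regenerates at each sample taken at AoI $12$. As $\varepsilon\to0$, the mean length of a regeneration period tends to $\frac12(16+4)+12=22$. Its mean cost tends to
\[
70+\tfrac12\Big(\int_{12}^{28}x\,dx+\int_{16}^{20}x\,dx+70+134\Big)+\int_0^{12}x\,dx=440 .
\]
By the renewal-reward theorem, $\limsup_{\varepsilon\to0}\rho\le20$.

\smallskip\noindent\emph{Step 2: a bound for one cycle.}
Let $\eta>0$, $\tilde G(x)=(x-20-\eta)^2/2$, and $g(y)=\min_{0\le x\le\varepsilon}\tilde G(y+x)$. For $H\in\{194,198\}$, let $\tilde h=H\one_{[16,\infty)}$, and define
\[
S(y)=\inf_{\sigma\text{ proper}}\E\big[\tilde G(y+T)+134N+\tilde h(D)\big],\qquad S_x=\inf_{y\ge x}S(y)\in[0,\infty).
\]
Let $\alpha_1$ and $\alpha_2$ be the probabilities that the first attempt ends in a short and a long delivery, respectively. The pair $(\alpha_1,\alpha_2)$ lies in the triangle with vertices $(0,0)$, $(\frac12,0)$, and $(\frac12,\frac12)$. For $y\ge x$, the expectation above is at least
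\[
\alpha_1g(y)+\alpha_2\big(g(y+16)+H\big)+(1-\alpha_1-\alpha_2)(134+S_x).
\]
Evaluating at the vertices gives
\begin{equation}\label{eq:S}
S(y)\ge\min\Big\{134+S_x,\ \frac{g(y)+134+S_x}{2},\ \frac{g(y)+g(y+16)+H}{2}\Big\}.
\end{equation}
At $\varepsilon=\eta=0$, the last entry equals $32+H/2+(y-12)^2/2$. Take the infimum over $y\ge x$ and use $g\ge0$. With $o(1)$ referring to $(\varepsilon,\eta)\to0$, we get
\begin{equation}\label{eq:S2}
S_0\ge\min\{134,\,32+H/2\}-o(1),\qquad S_{16}\ge\min\{134,\,40+H/2\}-o(1)=134-o(1).
\end{equation}

\smallskip\noindent\emph{Step 3: every sampling threshold is worse.}
We claim that, for all small $\varepsilon$ and $\eta$ and every $z\ge0$, one of the two values of $H$ gives
\begin{equation}\label{eq:sub}
70+S(\max\{\Delta,z\})\ge\tilde G(\Delta)+\tilde h(\Delta),\qquad\Delta\in[0,\varepsilon]\cup[16,16+\varepsilon].
\end{equation}
Up to $o(1)$, the right side is $200$ after a short delivery and $8+H$ after a long one.
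\begin{itemize}
\item If $z\ge16$, take $H=194$. By \eqref{eq:S2}, the left side is at least $204-o(1)$, while the right side is at most $202+o(1)$.
\item If $z<16$, take $H=198$. After a short delivery, \eqref{eq:S2} shows that the left side is at least $201-o(1)$. After a long delivery, sampling is immediate, and \eqref{eq:S} with $x=16$ gives $S(\Delta)\ge\min\{268,138,139\}-o(1)$. The left side is then at least $208-o(1)$, while the right side is $206+o(1)$.
\end{itemize}
The error terms do not depend on $z$. We may therefore fix $\eta>0$ such that \eqref{eq:sub} holds for all small $\varepsilon$.

Inequality \eqref{eq:sub} says that $\tilde h(\Delta)\le(\Delta-20-\eta)\E L+C_u(\tilde h)$ for every cycle action with wait $(z-\Delta)^+$. The lower-bound argument of Lemma~\ref{lem:verify} thus applies to any $\pi\in\Pi_z$, with $(20+\eta,\tilde h)$ in place of $(\rho,h)$ and two changes. First, if the channel is idle at time $t$, the modified policy finishes its wait, which lasts at most $z$. Second, the initial AoI need not be covered by \eqref{eq:sub}, but the relative cost of the first cycle is bounded below. Each change affects the estimate by a constant independent of $t$. Hence $\rho^\pi\ge20+\eta$ for all $z$ and all $\pi\in\Pi_z$. By Step~1, $\rho<20+\eta$ for small $\varepsilon$. \qed

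\end{document}
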